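# On the stable recovery of deep sparse convolutional linear networks up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deep convolutional linear networks acting on periodic signals of prime length $N$. The kernels are sparse, and their supports, number and arrangement are unknown. The existing guarantees for arbitrary supports forbid collisions between the routes through the network, which limits the depth to $\log_2N$. We remove this restriction for almost every choice of the weights. Once redundant layers are merged, a single-channel network with supports $A_1,\dots,A_H$, $H\ge2$, is the unique sparsest factorization of its end-to-end kernel if and only if $\sum_h(|A_h|-1)\le N-2$. In that case, the depth and the supports are recovered exactly under small noise, and the error on the weights is linear in the reconstruction error. One sample suffices. We obtain the same threshold for sufficiently wide multi-channel networks, and we recover convolutional trees up to a permutation of their nodes.

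The analysis rests on a unique factorization theorem for entrywise products of linear spaces. The main step is to prove that the product map is an immersion outside a set of codimension two, unless two factors achieve equality in a Cauchy–Davenport inequality.

## 1 Introduction

### 1.1 The stability property

The layers of a trained network can be interpreted only if the data determine them. Malgouyres [14] studied this question for convolutional linear networks with sparse kernels. He obtained a condition under which two networks that fit the data have close parameters, and showed that it is necessary if *all* weights are to be identifiable.

For a chain of kernels with candidate supports $(A_h)$ and $(A'_h)$, the condition requires the sums $a_1+\dots+a_H$, with $a_h\in A_h\cup A'_h$, to be distinct. When every kernel has at least two nonzero entries, this forces $2^H\le N$. It also excludes the most natural sparsity model, in which the nonzero entries may lie anywhere.

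We show that these collisions are harmless for almost all weights. Define the *cost* of a network as $D=\sum_h(|A_h|-1)$. If $|A_h+A_k|\le|A_h|+|A_k|-1$, two layers of a single-channel chain can be replaced by one without increasing the cost. We call the chain *reduced* when this is impossible.

**Informal theorem 1. Stability guarantee.** *Let $N$ be prime. Consider a reduced single-channel chain of depth $H\ge2$ and cost $D$, with arbitrary supports. For almost every choice of its weights, the following property holds if and only if $D\le N-2$.*

*Every reduced chain of cost at most $D$ whose end-to-end kernel is within a sufficiently small distance $\eta$ of the true one has the same depth and, up to order and shifts, the same supports. After rescaling, its weights are within $C\eta$ of the true ones.*

The formal statement is Theorem 3. It has three main features.

- **A sharp threshold.** The chain has $D+1$ free parameters and its end-to-end kernel has $N$ entries, so one spare equation suffices. For instance, let $N=1009$ and let every support be $\{0,1,3\}$. Then $503$ layers are stably recovered and $504$ are not. A collision-free chain with three entries per kernel has at most $6$ layers.
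- **Recovery of the architecture.** The competing network may have any depth and any supports. For convolutional trees, the graph is also unknown and is recovered up to a permutation of its nodes. Accounting for node permutations is left open in [14].
- **Multi-channel networks.** The same threshold holds for chains with $m\ge D$ channels. The order of the layers is then recovered, and each latent space is determined up to a shift and a change of basis of its channels.

In contrast with [14], the constant $C$ is not explicit. We do not provide an algorithm.

### 1.2 Existing results on stable recovery

The closest results are [14, 15], which rely on the absence of collisions. The identifiability of butterfly factorizations [19] also concerns networks with a single route from each input to each output.

The articles [11, 12] identify single-channel convolutional linear networks with products of polynomials. The architecture is known, the supports are arithmetic progressions determined by the strides, and there is no wrap-around. We borrow the word "reduced" from [12]. For box supports in dimension at least two, generic kernels are irreducible polynomials, which yields uniqueness [1, 11]. Roots and irreducibility are not available in our setting, since a generic periodic kernel is invertible and divides every other kernel.

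When $H=2$, our problem is blind deconvolution. The nearly optimal identifiability results of [10, 13] assume generic bases or frames. For the canonical basis, [5] exhibits non-identifiable pairs. Theorem 3 shows that, for prime $N$, a generic pair with supports $A,B$ is the unique sparsest factorization of its convolution whenever $|A+B|\ge|A|+|B|$.

After a Fourier transform, a single-channel chain becomes a Hadamard product of linear spaces. Identifiability of such products is proved in [3] for generic spaces in a sufficiently large ambient space, and their dimension is studied in [2]. Theorem 2 treats fixed spaces, allows the competing spaces to be unknown, and holds down to codimension one. Its exceptions are the critical pairs classified by Mirandola and Zémor [16].

Several tools come from other subjects. Chebotarev's theorem is used to prove the Cauchy–Davenport inequality in [17], and to prove that a polynomial map is proper in [9]. Deducing injectivity from the absence of ramification is in the spirit of [7]. Comparing tangent spaces at two preimages of a generic point is Connelly's method in rigidity theory [6]. The main new ingredients are Propositions 1 and 3.

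### 1.3 The considered sparse networks

Unless stated otherwise, $N$ is prime and convolutions are taken on $\mathbb Z_N$. We consider two kinds of networks.

- A **chain** of width $m$ is a sequence of kernels $w_h:\mathbb Z_N\to\mathbb R^{m\times m}$, $h=1,\dots,H$. The support of $w_h$ is $A_h=\{a:w_h(a)\ne0\}$. The end-to-end kernel is $K_{\mathbf w}=w_H*\dots*w_1$.
- A **tree** is a rooted tree whose edges carry scalar kernels $w_e$ with supports $A_e$, as in [4, 15]. Each leaf receives its own input signal, the edges convolve, the nodes add, and the output is read at the root. The end-to-end kernel $K_{\mathbf w}$ is the row $(K_\ell)_\ell$, where $K_\ell$ is the convolution of the kernels on the path from the leaf $\ell$ to the root.

A chain of width one is treated as a tree with one leaf. Chains of width $m\ge2$ are called *multi-channel*. The *architecture* consists of the graph and the supports. Its *cost* is the sum of $|A|-1$ over its supports. The weights are *generic* if all the entries allowed by the supports are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost every choice.

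Two supports are *mergeable* if $|A+B|\le|A|+|B|-1$. When $|A|,|B|\ge2$ and $|A|+|B|\le N-1$, Vosper's theorem [18] says that this happens exactly when $A$ and $B$ are arithmetic progressions with the same step.

A network is *reduced* if every support has at least two elements and the following holds.

- For a tree, no two edges of a leaf-to-root path have mergeable supports.
- For a multi-channel chain, no two consecutive layers have mergeable supports.

Any chain whose end-to-end kernel is supported on at least two points can be made reduced by merging layers. This changes neither the prediction nor the validity of an upper bound on the cost.

### 1.4 The solutions of the problem

Two trees are *equivalent* if they are related by the following operations:

- renaming the hidden nodes;
- reordering the kernels along an unbranched segment;
- replacing each $w_e$ by $c_ew_e(\cdot-a_e)$, where $\prod c_e=1$ and $\sum a_e=0$ along every leaf-to-root path.

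Two multi-channel chains are equivalent if they have the same depth and
$$w'_h=G_h\,w_h(\cdot-a_h)\,G_{h-1}^{-1},\qquad G_0=G_H=I,\qquad \textstyle\sum_ha_h=0,$$
for invertible matrices $G_h$. Equivalent networks have the same end-to-end kernel.

Given samples $(x_j,y_j)_{j=1..n}$, we compare two networks $\mathbf w$ and $\mathbf w'$ with residuals
$$\delta^2=\sum_j\|K_{\mathbf w}*x_j-y_j\|^2,\qquad \eta^2=\sum_j\|K_{\mathbf w'}*x_j-y_j\|^2 .$$
All norms are Euclidean. Set $\chi_a(\xi)=e^{-2\pi\mathrm i a\xi/N}$ and $\hat x=\sum_ax(a)\chi_a$. Let $\hat X(\xi)$ be the matrix with columns $\hat x_j(\xi)$, and put
$$\sigma^2=\min_\xi\lambda_{\min}\big(\hat X(\xi)\hat X(\xi)^*\big).$$
We have $\sigma>0$ for almost all inputs as soon as $n$ is at least the number of input channels. Parseval's identity and the triangle inequality give
$$\|K_{\mathbf w}-K_{\mathbf w'}\|\le(\delta+\eta)/\sigma. \tag{1}$$

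## 2 Notations and preliminaries on entrywise products

Vectors of $\mathbb C^N$ are multiplied entrywise. For subspaces $U$ and $V$, we write $UV$ for the span of the products $uv$. For a set $I$ of coordinates, $U(-I)$ is the subspace of the vectors of $U$ that vanish on $I$.

A subspace $L\subset\mathbb C^N$ is *uniform of degree $d$* if $\dim L=d+1$ and every nonzero vector of $L$ has at most $d$ zeros. These are the MDS codes over $\mathbb C$. For such a space, $\dim L(-I)=d+1-|I|$ when $|I|\le d+1$. In particular, any $d$ coordinates are the exact zero set of a vector of $L$, unique up to scale. If $|J|>d$, the restriction to the coordinates in $J$ is injective on $L$, and its image $L|_J$ is uniform of degree $d$.

**Theorem 1. Chebotarev's theorem, see [17].** *If $N$ is prime, every square submatrix of $(\chi_a(\xi))_{a,\xi}$ is invertible.*

Therefore $L_A=\operatorname{span}\{\chi_a:a\in A\}$ is uniform of degree $|A|-1$. We also have $L_AL_B=L_{A+B}$.

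A point of an irreducible variety defined over $\overline{\mathbb Q}$ is *generic* if it lies in no proper subvariety defined over $\overline{\mathbb Q}$. A property holds at a *general* point if it holds on a dense Zariski open set. We use four standard facts on complex varieties.

- **(F1)** A morphism from a projective variety, defined by sections of an ample line bundle without a common zero, is finite.
- **(F2)** A finite surjective morphism from an irreducible variety to a smooth variety is open in the Euclidean topology [8]. If it is generically injective, it is an isomorphism.
- **(F3)** Removing a subvariety of codimension at least two from a smooth variety does not change its fundamental group.
- **(F4)** A dominant morphism between irreducible varieties of equal dimension is a finite unramified covering over a dense smooth Zariski open subset of the target. This subset can be defined over the same field as the morphism.

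For uniform spaces $L_1,\dots,L_H$ of degrees $d_h$, we set $D=\sum_hd_h$ and $P=\prod_h\mathbb P(L_h)$. We consider
$$\mu:P\to\mathbb P^{N-1},\qquad(f_1,\dots,f_H)\mapsto f_1\cdots f_H .$$

**Lemma 1. Finiteness of the product map.** *If $D\le N-1$, then $\mu$ is a finite morphism. If moreover $H=2$, all nonzero subspaces $U\subset L_1$ and $V\subset L_2$ satisfy*
$$\dim UV\ge\dim U+\dim V-1. \tag{2}$$
*In case of equality, every element of $UV$ is a product $uv$.*

*Proof.* A product of nonzero factors has at most $D<N$ zeros. The coordinates of $\mu$ are therefore sections of $\mathcal O(1,\dots,1)$ without a common zero, and (F1) applies. The image of $\mathbb P(U)\times\mathbb P(V)$ is then a closed subvariety of $\mathbb P(UV)$ of dimension $\dim U+\dim V-2$. Both remaining claims follow. ∎

We call $(U,V)$ *critical* if equality holds in (2). When $|A|+|B|\le N+1$, the pair $(L_A,L_B)$ is critical exactly when $A$ and $B$ are mergeable.

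**Lemma 2. Gluing and restriction.** *Let $L$ and $M$ be uniform of degrees $d$ and $e$, with $d+e\le N-2$.*

1. *Let $V\subset M$ have dimension at least three, and let $V_1\ne V_2$ be hyperplanes of $V$. If $(L,V_1)$ and $(L,V_2)$ are critical, so is $(L,V)$.*
2. *Assume $(L,M)$ is not critical. For any coordinate $i$ and any $n$ with $d+e+2\le n\le N$, there is a set $J\ni i$ of size $n$ such that $(L|_J,M|_J)$ is not critical.*

*Proof.* Put $s=\dim L+\dim V$. We have $LV=LV_1+LV_2$, and both summands have dimension $s-2$. Their intersection contains $L(V_1\cap V_2)$, which has dimension at least $s-3$ by (2). Hence $\dim LV\le s-1$.

For Item 2, the coordinate $i$ is a nonzero linear form on $LM$, and $\dim LM\ge d+e+2$. We complete it to $d+e+2$ coordinates that are independent on $LM$, and add any further coordinates. ∎

## 3 General conditions for the uniqueness of entrywise products

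In this section, $N$ need not be prime. The spaces $L_h$ are uniform, with $d_h\ge1$ and $D\le N-2$.

**Definition 1. Ramified points.** *A point $f\in P$ is ramified if there exist $u_h\in L_h$, with $u_h\notin\mathbb Cf_h$ for at least one $h$, such that*
$$\sum_hu_h\prod_{k\ne h}f_k=0. \tag{3}$$

In (3), a term with $u_k=cf_k$ can be *absorbed* into any other term, by replacing $u_l$ with $u_l+cf_l$. The ramified points are those at which $d\mu$ is not injective. They form a closed subset $\mathrm{Ram}\subset P$.

Suppose that the $f_h$ vanish on disjoint sets $I_h$ of sizes $d_h$. Evaluating (3) on $I_h$ gives $u_h\in L_h(-I_h)=\mathbb Cf_h$, so $f$ is not ramified. Consequently, none of the hypersurfaces $\{f_h(i)=0\}$ is contained in $\mathrm{Ram}$. The next lemma treats their pairwise intersections.

**Lemma 3. Common zeros.** *Let $h\ne l$ and let $i$ be a coordinate. If every point with $f_h(i)=f_l(i)=0$ is ramified, then $(L_l,L_h)$ is critical.*

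*Proof.* Assume that the pair is not critical, and put $d=d_l$, $e=d_h$. By Lemma 2, there is a set $J\ni i$ of size $N-D+d+e\ge d+e+2$ such that $L=L_l|_J$ and $M=L_h|_J$ do not form a critical pair. Partition the complement of $J$ into sets $I_k$ of sizes $d_k$, for $k\ne h,l$. Let $f_k\in L_k$ vanish exactly on $I_k$.

Let $S\subset J\setminus\{i\}$ have size $e-1$. Take $f_h$ vanishing exactly on $S\cup\{i\}$, and write $L_h(-S)=\operatorname{span}(f_h,p)$. Take any $f_l\in L_l$ whose only zero is $i$. The resulting point is ramified. Evaluating (3) on $I_k$ gives $u_k\in\mathbb Cf_k$ for $k\ne h,l$. After absorbing these terms, we obtain
$$u_lf_h+u_hf_l=0\quad\text{on }J .$$
Evaluating on $S$ gives $u_h=\alpha p+\beta f_h$.

If $\alpha=0$, then $u_l+\beta f_l$ has at least $|J|-e>d$ zeros. Hence $u_l\in\mathbb Cf_l$, and every $u_k$ is a multiple of $f_k$, contrary to Definition 1. Therefore $\alpha\ne0$ and, on $J$, we have $pf_l\in f_hL$.

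The admissible vectors $f_l$ are dense in $L(-i)$, so $pL(-i)\subset f_hL$. Since $L(-i)$ is a hyperplane of $L$,
$$\dim L\,M(-S)=\dim(f_hL+pL)\le d+2 .$$
Thus $(L,M(-S))$ is critical for every $S\subset J\setminus\{i\}$ of size $e-1$.

If $|S|\le e-2$, choose distinct $j,j'\in J\setminus(S\cup\{i\})$. Then $M(-(S\cup\{j\}))$ and $M(-(S\cup\{j'\}))$ are distinct hyperplanes of $M(-S)$, which has dimension at least three. By Lemma 2 and a descending induction on $|S|$, the pair $(L,M(-S))$ is critical for all $S\subset J\setminus\{i\}$ with $|S|\le e-1$. The case $S=\emptyset$ is a contradiction. ∎

**Proposition 1. Ramification in codimension one.** *Assume that $\mathrm{Ram}$ contains an irreducible hypersurface whose equation has positive degree in $f_l$. Then $(L_l,L_k)$ is critical for some $k\ne l$. In particular, if there is no critical pair, $\mathrm{Ram}$ has codimension at least two.*

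*Proof.* We use induction on $D$. If $H=1$, then $\mathrm{Ram}$ is empty. Let $H\ge2$, let $\rho$ be the equation of the hypersurface, and suppose that $L_l$ belongs to no critical pair. Fix $h\ne l$.

Let $i$ be any coordinate. Since $\{f_h(i)=0\}$ is not contained in $\mathrm{Ram}$, the restriction of $\rho$ to
$$\{f_h(i)=0\}=\mathbb P(L_h(-i))\times\prod_{k\ne h}\mathbb P(L_k)$$
is nonzero. It is multihomogeneous of positive degree in $f_l$, so it has an irreducible factor of positive degree in $f_l$. Let $R_i\subset\mathrm{Ram}$ be the zero set of this factor.

For $k\ne h,l$, the set $R_i$ is not contained in $\{f_k(i)=0\}$, because its irreducible equation involves $f_l$. It is not contained in $\{f_l(i)=0\}$ either. Otherwise it would equal $\{f_h(i)=f_l(i)=0\}$, and Lemma 3 would make $(L_l,L_h)$ critical. At a general point of $R_i$, only the factor $f_h$ therefore vanishes at $i$, and (3) forces $u_h(i)=0$.

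Now delete the coordinate $i$. The restrictions of $L_h(-i)$ and of the $L_k$, $k\ne h$, are uniform in $\mathbb C^{N-1}$. Their total degree is $D-1\le(N-1)-2$. If $d_h=1$, the first space is spanned by a vector without zeros, so we absorb its term in (3) and drop this factor. By the preceding paragraph and closedness, $R_i$ is a hypersurface of ramified points for the smaller family. The induction hypothesis gives one of two alternatives.

- (a) For some $k\ne h,l$, the pair $(L_l,L_k)$ becomes critical when $i$ is deleted.
- (b) We have $d_h\ge2$ and $(L_l,L_h(-i))$ is critical. Deleting $i$ is immaterial here, since all these products vanish at $i$.

Alternative (b) holds for at most one $i$. Otherwise $(L_l,L_h)$ would be critical by Lemma 2.

For a given $k$, alternative (a) also holds for at most one $i$. Indeed, suppose it holds for distinct $i$ and $j$. Deleting $j$ lowers the dimension of $L_lL_k$, so this space contains the $j$-th coordinate vector. After deleting $i$, that vector is nonzero and has $N-2$ zeros. By Lemma 1, it is also a product of one vector from each restricted factor. It therefore has at most $d_l+d_k\le D-d_h\le N-3$ zeros, a contradiction.

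Each of the $N$ coordinates satisfies (a) or (b), so $N\le(H-2)+1$. This contradicts $H\le D\le N-2$. ∎

**Theorem 2. Sufficient condition for unique factorization.** *Let $(L_h)_{h=1..H}$ and $(M_k)_{k=1..H'}$ be two families of uniform subspaces of $\mathbb C^N$ of positive degrees, defined over $\overline{\mathbb Q}$. Assume that neither family contains a critical pair, and that their total degrees satisfy $D'\le D\le N-2$.*

*Let $f$ be a generic point of $P$, and let $g_k\in M_k$ satisfy $\prod_kg_k=\prod_hf_h$. Then $H'=H$ and, after reordering, there are vectors $t_h\in(\mathbb C^*)^N$ such that*
$$M_h=t_hL_h\qquad\text{and}\qquad g_h=t_hf_h .$$

*Proof.* Let $\mu':Q=\prod_k\mathbb P(M_k)\to\mathbb P^{N-1}$ be the second product map, and let $\mathrm{Ram}'$ be its set of ramified points. Let $Z\subset P\times Q$ be the smallest subvariety defined over $\overline{\mathbb Q}$ that contains $(f,g)$. It is irreducible, and its projections $\alpha:Z\to P$ and $\beta:Z\to Q$ satisfy $\mu\alpha=\mu'\beta$.

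Both projections are finite by Lemma 1. Since $f$ is generic, $\alpha$ is surjective. Hence $D=\dim Z\le D'$. It follows that $D'=D$ and that $\beta$ is surjective.

By Proposition 1, the closed set $\Gamma=\alpha(\beta^{-1}(\mathrm{Ram}'))$ has codimension at least two in $P$. Put $Z^\circ=\alpha^{-1}(P\setminus\Gamma)$. For $z\in Z^\circ$, the map $\mu'$ is injective near $\beta(z)$. Two points of $Z$ near $z$ with the same first component therefore have the same second component. So $\alpha$ is locally injective on $Z^\circ$. It is also proper, and it is open by (F2). Consequently
$$\alpha:Z^\circ\to P\setminus\Gamma$$
is a covering map. Its source is connected because $Z$ is irreducible. Its target is simply connected by (F3). The covering thus has one sheet, and $\alpha$ is an isomorphism by (F2).

The same argument applies to $\beta$. We obtain an isomorphism $\varphi=\beta\alpha^{-1}:P\to Q$ with $\mu'\varphi=\mu$ and $\varphi(f)=g$.

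An isomorphism between products of projective spaces matches the generators of their nef cones. It is therefore a product of linear isomorphisms, up to the order of the factors. Hence $H'=H$ and, after reordering, $\varphi$ is induced by linear isomorphisms $\varphi_h:L_h\to M_h$. The identity $\mu'\varphi=\mu$ reads
$$\prod_h\varphi_h(v_h)=c\prod_hv_h\qquad(v_h\in L_h).$$
Here $c$ is a nowhere vanishing regular function on $P$, hence a constant.

At a coordinate $i$, both sides are products of linear forms in separate sets of variables. Thus $\varphi_h(v_h)(i)=t_h(i)v_h(i)$ for nonzero constants $t_h(i)$. This gives $M_h=t_hL_h$, and rescaling $t_h$ gives $g_h=t_hf_h$. ∎

The hypothesis on critical pairs is necessary. By Lemma 1, the product of a critical pair of degrees $d$ and $e$ is a uniform space of degree $d+e$. Replacing the pair by its product gives a shorter factorization of the same total degree.

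## 4 Application to sparse convolutional linear networks

We begin with the obstruction, which is elementary.

**Proposition 2. Necessary condition of identifiability.** *Consider a chain of any width with generic weights, depth $H\ge2$ and cost $D\ge N-1$. There is a non-equivalent reduced chain of cost at most $D$ with the same end-to-end kernel.*

*Proof.* Take the single layer $K_{\mathbf w}$. Its support is $A_1+\dots+A_H$, so its cost lies between $1$ and $N-1$. ∎

To prove the converse, we remove the scaling symmetries. A chain is *normalized* if $\hat w_h(0)=I$ for all $h\ge2$. A tree is normalized if $\hat w_e(0)=1$ for every edge that does not start at a leaf. Suppose that $\hat K_{\mathbf w}(0)$ is invertible or, for a tree, has no zero entry. Then a unique choice of the matrices $G_h$, or of the scalars $c_e$, normalizes $\mathbf w$. We denote the result by $\nu(\mathbf w)$. The map $\nu$ is smooth on this open set and preserves real weights.

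For an architecture $\mathsf A$ of cost $D$, the normalized complex weights form an affine space $\Theta_{\mathsf A}$. Its dimension is $(D+1)m^2$ for a chain, and $D+r$ for a tree with $r$ leaves. Let $\Sigma_{\mathsf A}$ be the Zariski closure of the set of end-to-end kernels. It is irreducible and defined over $\mathbb Q$, and the map $\Theta_{\mathsf A}\to\Sigma_{\mathsf A}$ is dominant.

For multi-channel chains, a product of nonzero kernels can vanish, so the covering argument of Theorem 2 does not apply. Instead, we read the first layer from the tangent space. Put $L_h=L_{A_h}$ and $W_h=\hat w_h\in L_h^{m\times m}$. Products and inverses are taken frequency by frequency. With $W_{>h}=W_H\cdots W_{h+1}$ and $W_{<h}=W_{h-1}\cdots W_1$, define
$$T(W)=\sum_hW_{>h}\,L_h^{m\times m}\,W_{<h},\qquad E(W)=\{v\in(\mathbb C^N)^m:\ vy^{\top}\in T(W)\ \text{for all }y\in\mathbb C^m\}.$$
The space $T(W)$ is the image of the differential of $W\mapsto W_H\cdots W_1$. The space $E(W)$ depends only on $T(W)$, and it contains $W_{>1}L_1^m$. Here $L_1^m$ denotes the columns with $m$ entries in $L_1$.

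**Proposition 3. The tangent space determines the first layer.** *Consider a chain architecture $\mathsf A$ of width $m$, with $|A_h|\ge2$ for all $h$ and $D\le N-2$.*

1. *For general $W$, we have $\dim T(W)=\dim\Sigma_{\mathsf A}=(D+1)m^2$.*
2. *If no two consecutive supports are mergeable and $m\ge D$, then $E(W)=W_{>1}L_1^m$ for general $W$.*

The proof is in Appendix A. We can now state the main result.

**Theorem 3. Sufficient condition of stability.** *Let $N$ be prime and let $\mathbf w$ be a reduced network of cost $D$ with generic weights. Assume that $\mathbf w$ is either*

- *(a) a tree in which every leaf-to-root path has cost at most $N-2$, or*
- *(b) a multi-channel chain with $D\le N-2$ and width $m\ge D$.*

*Then there exist $C,\varepsilon>0$, depending only on $\mathbf w$, with the following property.*

*Let $\mathbf w'$ be any reduced tree with the same leaves in case (a), or any reduced chain of the same width in case (b). Assume that its cost is at most $D$, that $\sigma>0$ and that $\delta+\eta\le\varepsilon\sigma$. Then $\mathbf w'$ is equivalent to a network $\mathbf w''$ with the same graph and supports as $\mathbf w$, such that*
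$$\|\mathbf w''-\mathbf w\|\le\frac C\sigma\,(\delta+\eta).$$

The proof is in Appendix B. No genericity is required of $\mathbf w'$. Proposition 2 and case (a) with one leaf give Informal theorem 1.

The theorem also describes generic chains that are not reduced, when $D\le N-2$ and either $m=1$ or $m\ge D$. For mergeable supports $A$ and $B$, Lemma 1 gives $|A+B|=|A|+|B|-1$. By Proposition 3, Item 1, the products of the two kernels are then Zariski dense among the kernels supported on $A+B$. Merging therefore preserves both the cost and the genericity of the weights, and Theorem 3 recovers the merged chain.

Primality cannot simply be dropped. For $N=14$, three scalar kernels with support $\{0,2,6\}$ form a reduced chain of cost $6$. Their convolution is supported on the seven even residues, so it is a single layer of cost at most $6$. When there is no wrap-around, on the other hand, no threshold remains.

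**Corollary 1. Non-periodic convolutions.** *Consider finitely supported kernels on $\mathbb Z^k$, $k\ge1$, with the same definitions. Let $\mathbf w$ be a reduced tree, or a reduced multi-channel chain of width $m\ge D$, with generic weights and cost $D$. Every reduced network of the same kind, of cost at most $D$ and with the same end-to-end kernel, is equivalent to $\mathbf w$.*

The proof is in Appendix C.

## 5 Conclusion

For prime lengths and almost all weights, collisions do not prevent the stable recovery of a sparse convolutional chain with one channel or with many channels. The only obstructions are layers that can be merged at no cost, and a parameter count that reaches the size of the end-to-end kernel. This raises the admissible depth from logarithmic to linear in $N$, with unknown supports and unknown depth. For trees, the graph is recovered as well.

The proofs do not cover the widths $2\le m<D$, or general acyclic graphs with a separate support on each edge. Finding the correct condition for composite lengths and estimating the stability constant are also left open.

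## Appendix A. Proof of Proposition 3

For scalar chains $f,g\in\prod_hL_h$, define
$$S(g,f)=\sum_hg_{>h}L_hf_{<h}\subset\mathbb C^N .$$
We first study these spaces for a general $g$. In particular, $g$ has no zero entry and is not ramified.

Put $L'_1=L_1$. For $h\ge2$, choose a complement $L'_h$ of $\mathbb Cg_h$ in $L_h$. The vector $g_{>h}g_hf_{<h}$ belongs to the summand of index $h-1$. By descending induction, $S(g,f)$ is therefore the image of
$$\Phi_f:\bigoplus_hL'_h\to\mathbb C^N,\qquad u\mapsto\sum_hg_{>h}u_hf_{<h}.$$
The source has dimension $D+1$. The map $\Phi_g$ is injective because $g$ is not ramified. Hence $\Phi_f$ is injective for general $f$.

*We claim that, if no two consecutive supports are mergeable, then for general $g$*
$$\bigcap_{f\,:\,\Phi_f\text{ injective}}S(g,f)=g_{>1}L_1. \tag{4}$$

The inclusion $\supset$ is clear. Let $x\ne0$ belong to the intersection, and write $x=\Phi_f(u(f))$. By Cramer's rule, $u$ is a rational function of $f$. Let $k$ be the largest index with $u_k\not\equiv0$. We assume $k\ge2$ and derive a contradiction.

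Let $\Phi^k_f$ be the restriction of $\Phi_f$ to the first $k$ summands. It depends only on $f_1,\dots,f_{k-1}$. Again by Cramer's rule, $u$ depends only on these variables and is regular wherever $\Phi_f^k$ is injective. By uniqueness, $u_k$ is homogeneous of degree $-1$ in $f_{k-1}$. Write a nonzero coordinate of $u_k$ in lowest terms. Its denominator $\rho$ is homogeneous of positive degree in $f_{k-1}$, and
$$\rho(f)=0\ \Longrightarrow\ \Phi^k_f\text{ is not injective}. \tag{5}$$

By Lemma 2, there is a set $J$ of size $N-\sum_{h\le k-2}d_h$ on which $(L_{k-1},L_k)$ remains non-critical. We fix such a set for each $k$, independently of $g$. Partition its complement into sets $I_h$ of sizes $d_h$, for $h\le k-2$, and let $f_h$ vanish exactly on $I_h$.

With these factors fixed, the zero set of $\rho$ contains a hypersurface of $\mathbb P(L_{k-1})$. On the other hand, Proposition 1 applies to the pair restricted to $J$. Since $g_k$ is general, the set of $f_{k-1}$ for which $(f_{k-1},g_k)$ is ramified for this pair is empty or has codimension at least two. We can therefore choose $f_{k-1}\ne0$ such that $\rho(f)=0$ and $(f_{k-1},g_k)$ is not ramified on $J$.

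We show that $\Phi^k_f$ is injective at this point. Let $\Phi^k_f(z)=0$, and put $v_1=z_1$. If $k\ge3$, evaluation on $I_1$ gives $v_1=c_1f_1$. The first two terms then combine into $g_{>2}v_2f_1$, where $v_2=z_2+c_1g_2$. Evaluating successively on $I_2,\dots,I_{k-2}$ gives
$$v_h=c_hf_h,\qquad v_{h+1}=z_{h+1}+c_hg_{h+1}\qquad(h\le k-2).$$
What remains of the equation is
$$g_kv_{k-1}+z_kf_{k-1}=0\quad\text{on }J .$$
Since the pair is not ramified, $z_k\in\mathbb Cg_k\cap L'_k=\{0\}$, and then $v_{k-1}=0$. Whenever $v_{h+1}=0$, the decomposition $L_{h+1}=L'_{h+1}\oplus\mathbb Cg_{h+1}$ gives $z_{h+1}=0$ and $c_h=0$, so $v_h=0$. Thus $z=0$. This contradicts (5) and proves (4).

*Proof of Item 1.* For every $W$, we have
$$\dim T(W)\le\dim\Sigma_{\mathsf A}\le\dim\Theta_{\mathsf A}=(D+1)m^2 .$$
Take diagonal layers $W_h=\operatorname{diag}(f^1_h,\dots,f^m_h)$. Then $T(W)$ consists of the matrices whose $(p,q)$ entry lies in $S(f^p,f^q)$ for all $p,q$. For general $f^1,\dots,f^m$, all these spaces have dimension $D+1$. The upper bound is thus attained at one point, hence at a general point.

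*Proof of Item 2.* For diagonal layers,
$$E(W)=\bigoplus_{p=1}^m\ \bigcap_{q=1}^mS(f^p,f^q).$$
Fix $p$ and a general $f^p$. Start from $S(f^p,f^p)$, which has dimension $D+1$, and choose the other $f^q$ one at a time. As long as the running intersection is larger than $f^p_{>1}L_1$, identity (4) provides an $f^q$ with $\dim S(f^p,f^q)=D+1$ that lowers its dimension. At most $D-d_1\le m-1$ steps are needed, and the remaining $f^q$ are taken general.

The condition that all the $S(f^p,f^q)$ have dimension $D+1$ and intersect in dimension $d_1+1$ is therefore satisfied somewhere. It is Zariski open, so a general diagonal chain satisfies it for all $p$ simultaneously. For this chain, $\dim E(W)=m(d_1+1)$.

Finally, consider the open set on which $\dim T(W)$ is maximal and all the matrices $W_h(\xi)$ are invertible. On this set, $\dim E(W)$ is upper semicontinuous, and $E(W)$ contains the space $W_{>1}L_1^m$ of dimension $m(d_1+1)$. Equality holds at one point, hence on a nonempty Zariski open subset $\mathcal U_{\mathsf A}$. ∎

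For later use, note that $\mathcal U_{\mathsf A}$ is defined over $\overline{\mathbb Q}$. It is invariant under the changes of basis $G_h$, since they leave $T(W)$ unchanged. It therefore meets $\Theta_{\mathsf A}$ and contains every generic point of $\Theta_{\mathsf A}$.

## Appendix B. Proof of Theorem 3

Let $\mathsf A$ be the architecture of $\mathbf w$, and put $K=K_{\mathbf w}$. Call an architecture $\mathsf B$ *admissible* if it is reduced, has the same leaves or the same width as $\mathsf A$, and has cost at most $D$. Every kernel costs at least one, so there are finitely many admissible architectures up to renaming. In the first three steps, we allow complex weights and complex scalings.

*Step 1: every exact solution is generic.* We have $\dim\Sigma_{\mathsf A}=\dim\Theta_{\mathsf A}$. In case (b), this is Proposition 3. In case (a), Lemma 1 applied to each path shows that a general end-to-end kernel has finitely many normalized preimages.

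The kernel $K$ is a generic point of $\Sigma_{\mathsf A}$. If $\mathsf B$ is admissible and $K\in\Sigma_{\mathsf B}$, then $\Sigma_{\mathsf A}\subset\Sigma_{\mathsf B}$. Therefore
$$\dim\Theta_{\mathsf A}=\dim\Sigma_{\mathsf A}\le\dim\Sigma_{\mathsf B}\le\dim\Theta_{\mathsf B}\le\dim\Theta_{\mathsf A}.$$
Thus $\Sigma_{\mathsf B}=\Sigma_{\mathsf A}$, and $\mathsf B$ has cost exactly $D$.

Let $\mathbf u\in\Theta_{\mathsf B}$ satisfy $K_{\mathbf u}=K$. The field $\overline{\mathbb Q}(\mathbf u)$ contains $\overline{\mathbb Q}(K)$, whose transcendence degree is $\dim\Theta_{\mathsf B}$. Hence $\mathbf u$ is a generic point of $\Theta_{\mathsf B}$.

The next two steps show that $\mathbf u$ is equivalent to $\mathbf w$. They use the following observation. If $0<|A|=|B|<N$, then
$$q\ne0\ \text{ and }\ qL_A\subset L_B\quad\Longrightarrow\quad q\in\mathbb C\chi_a,\ \text{ where $a$ is the unique shift with }a+A=B. \tag{6}$$
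Indeed, write $q=\sum_aq_a\chi_a$. Multiplying by $\chi_b$, for $b\in A$, shows that $a+A\subset B$ whenever $q_a\ne0$. Two such shifts would make $A$ invariant under a nonzero translation, which is impossible for prime $N$.

*Step 2: trees.* Fix a leaf $\ell$. Let $D_\ell$ and $D'_\ell$ be the costs of its paths in $\mathbf w$ and $\mathbf u$. The products along a path of cost $c$ form a variety of dimension $\min(c+1,N)$. This follows from Lemma 1 when $c\le N-1$, and by shrinking the supports otherwise. Both networks are generic, so the transcendence degree of $\overline{\mathbb Q}(K_\ell)$ is
$$\min(D'_\ell+1,N)=D_\ell+1\le N-1 .$$
Hence $D'_\ell=D_\ell$. Theorem 2 and (6) now give a bijection between the edges of the two paths, under which matched kernels differ by a scalar and a shift.

By genericity, two distinct edges of one tree never carry kernels that differ by a scalar and a shift. The bijections for the different leaves therefore combine into a single bijection $e\mapsto e'$ between the two edge sets. It preserves the set $\Lambda(e)$ of leaves whose path contains $e$.

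In a rooted tree, two edges lie on a common path exactly when their sets $\Lambda$ are nested. If the inclusion is strict, the edge with the larger set is closer to the root. The edges with a given set $\Lambda$ form an unbranched segment. After reordering within these segments, $e\mapsto e'$ is thus an isomorphism of rooted trees that fixes the leaves.

We now have $u_e=c_ew_e(\cdot-a_e)$ on every edge. Since $\hat K_\ell$ has no zero, equality of the end-to-end kernels gives $\prod c_e=1$ and $\sum a_e=0$ along each path. The networks are equivalent.

*Step 3: multi-channel chains.* We use induction on $H$. Let $W$ and $U$ be the Fourier transforms of $\mathbf w$ and $\mathbf u$. The architecture $\mathsf B$ is reduced and has cost $D\le m$, so Proposition 3 applies to it as well. By genericity, $W\in\mathcal U_{\mathsf A}$ and $U\in\mathcal U_{\mathsf B}$.

The generic point $K$ is a smooth point of $\Sigma_{\mathsf A}=\Sigma_{\mathsf B}$. The spaces $T(W)$ and $T(U)$ are contained in the Fourier transform of its tangent space and have the same dimension as that space. Hence $T(W)=T(U)$, and Proposition 3 gives
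$$W_{>1}L_{A_1}^m=E(W)=E(U)=U_{>1}L_{B_1}^m .$$
In particular, $|A_1|=|B_1|$. The invertible matrix function
$$U_{>1}^{-1}W_{>1}=U_1W_1^{-1}$$
maps $L_{A_1}^m$ onto $L_{B_1}^m$. Applying (6) to its entries shows that it equals $\chi_aG$, for a constant invertible matrix $G$. Thus $U_1=\chi_aGW_1$.

The two chains have the same cost, and so do their first layers. If $H=1$, both chains therefore have one layer, and they are equal. Otherwise, both have at least two layers. We replace $(U_2,U_1)$ by the equivalent pair $(\chi_aU_2G,W_1)$ and cancel $W_1$. The chain $(W_2,\dots,W_H)$ is reduced and generic, and has smaller cost. The induction hypothesis, applied after normalizing the remaining layers of $U$, concludes the step.

*Step 4: stability.* Let $\mathbf w'$ be as in the theorem, with architecture $\mathsf B$ and end-to-end kernel $K'$. By (1), we have $\|K'-K\|\le(\delta+\eta)/\sigma\le\varepsilon$.

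The finitely many varieties $\Sigma_{\mathsf B}$ that do not contain $K$ are at a positive distance from $K$. For small $\varepsilon$, we therefore have $K\in\Sigma_{\mathsf B}$. The normalization $\nu(\mathbf w')$ is also defined, since $\hat K'(0)$ is close to $\hat K(0)$.

By Step 1 and (F4), the map $\Theta_{\mathsf B}\to\Sigma_{\mathsf B}$ is a finite unramified covering over a smooth Zariski open set that contains the generic point $K$. Over a Euclidean neighborhood of $K$ in $\Sigma_{\mathsf B}$, all preimages are thus given by finitely many holomorphic local inverses. For small $\varepsilon$, one of the preimages $\mathbf u$ of $K$ satisfies
$$\|\nu(\mathbf w')-\mathbf u\|\le C_1\|K'-K\| .$$

By Step 2 or 3, there is an equivalence $\tau$, composed only of renamings, reorderings and shifts, that maps $\mathsf B$ to $\mathsf A$ and satisfies $\nu(\tau\mathbf u)=\nu(\mathbf w)$. The map $\nu\circ\tau$ is smooth near $\mathbf u$ and preserves real weights. The real network $\mathbf v=\nu(\tau\,\nu(\mathbf w'))$ is therefore equivalent to $\mathbf w'$, and
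$$\|\mathbf v-\nu(\mathbf w)\|\le C_2\|K'-K\| .$$

Finally, apply to $\mathbf v$ the fixed real rescaling, or change of basis, that maps $\nu(\mathbf w)$ back to $\mathbf w$. The resulting network $\mathbf w''$ is equivalent to $\mathbf w'$, has architecture $\mathsf A$, and satisfies
$$\|\mathbf w''-\mathbf w\|\le C\|K'-K\|\le\frac C\sigma(\delta+\eta).$$
There are finitely many pairs $(\mathsf B,\mathbf u)$, so $C$ and $\varepsilon$ can be chosen to depend only on $\mathbf w$. ∎

## Appendix C. Proof of Corollary 1

Fix the two networks. Choose a box in $\mathbb Z^k$ that contains all signed sums of at most three points of their supports. For a large integer $M$ and a sufficiently large prime $N\ge D+2$, the homomorphism
$$\pi:\mathbb Z^k\to\mathbb Z_N,\qquad a\mapsto\sum_{j=1}^ka_jM^{j-1}\bmod N$$
is injective on this box. Pushing the kernels forward by $\pi$ commutes with convolution. It preserves the costs, the property of being reduced, and the genericity of $\mathbf w$. By Theorem 3 with $\delta=\eta=0$, the two image networks are equivalent.

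Each shift in this equivalence maps a support $\pi(A)$ onto a support $\pi(B)$. It therefore equals $\pi(b-a)$ for some $a\in A$ and $b\in B$. Both $A+(b-a)$ and $B$ lie in the box, so the identity between the two matched kernels holds on $\mathbb Z^k$ with the shift $b-a$.

The lifted shifts sum to zero along each path, because a nonzero finitely supported kernel on $\mathbb Z^k$ is invariant under no nonzero translation. The original networks are therefore equivalent. ∎
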